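# A Fourth-Power Law for Blind Over-the-Air Hierarchical Averaging with Uncertain Path Losses and Sum-Channel CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study over-the-air (OTA) averaging in hierarchical federated learning when the users are blind, each intermediate server knows only the sum of its users' channels, and the path losses are known up to a relative error $\Delta$. The error is measured in fourth moment and is at most $1/2$ for each user. The usual combiner then has a worst-case mean squared error of at least $\Delta^2$. We determine how far this floor can be lowered.

Consider $C$ clusters, one bounded scalar per user, and $n$ symbols with independent Rayleigh fading. Suppose that $\max\{C,\ln^2(1/\Delta)\}\lesssim n\le e^{1/\Delta^2}/2$ and that each cluster has at least a large constant times $n/\Delta^2$ users. We prove that the minimax error in the many-antenna limit is of order $\Delta^4/(Cn)$. The converse allows arbitrary encoders, unlimited feedback, any number of antennas, and noiseless receivers. The matching scheme uses no feedback. In contrast, uncoded schemes that use the limiting combiner outputs reach only $\Delta^2/(Cn)$, up to a logarithmic factor.

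## I. Introduction

In federated learning (FL), mobile users (MUs) train a common model without uploading their data. A parameter server (PS) needs only the average of their updates. OTA aggregation computes this average through the superposition of simultaneous transmissions.

Superposition weights each update by its channel. When the transmitters have no channel state information (CSI), a receive array can average out the small-scale fading [2], [3]. For this purpose the receiver needs only the sum of the users' channels, whose estimation cost does not grow with the number of users [2]. Aygün, Kazemi, Gündüz, and Duman [1] use this combiner in wireless hierarchical FL (W-HFL), where intermediate servers (ISs) aggregate the updates of nearby MUs.

An array does not average out large-scale fading, so the W-HFL combiner estimates an average weighted by path gains. Other designs avoid this bias through known channel statistics [3]–[6] or channel inversion [7]. Both remedies require calibration of every user. Converses for OTA estimation and optimization, such as [8], [9], concern known gains and are driven by receiver noise. We are not aware of a converse that gives the cost of imperfect calibration for arbitrary schemes.

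We study this cost for one scalar per user, sum-channel CSI, and large clusters. Our contributions are as follows:

- We prove a lower bound of order $\Delta^4/(Cn)$ for all interactive schemes when $C\le n\le e^{1/\Delta^2}/2$. For larger $n$, the bound loses at most a factor of order $\ln^2 n$. It does not depend on the number of antennas or the signal-to-noise ratio.
- We attain this order without feedback in the many-antenna limit, once also $n\gtrsim\ln^2(1/\Delta)$. For isolated noiseless clusters, $\Delta^{-4}$ antennas suffice.
- We show that uncoded transmission through the limiting W-HFL combiner has a quadratic dependence on $\Delta$, up to a logarithm, even with adaptive scheduling and power control.

Several ingredients come from elsewhere. Sending digits separately is common in digital OTA computation [10]. Exploiting integer structure in a noisy sum underlies counting by weighing [11] and Kendall's quantogram [12]. Our doubling of group sizes follows robust phase estimation [13]. The converse proves anti-concentration given a transcript, as is done for the Gap-Hamming problem [14]. Our transcripts consist of exact real numbers, and we control them using spectral sparsification [15] and a Gaussian decoupling of spin systems [16].

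Section II gives the model, Section III describes the schemes, and Section IV states the bounds. Section V concludes, and the proofs are in the appendices. We write $A\lesssim B$ if $A$ is at most a universal constant times $B$, and $A\asymp B$ if this holds in both directions.

## II. System Model

There are $C$ clusters $\mathcal U_1,\dots,\mathcal U_C$. Each has $M$ single-antenna MUs and an IS with $K$ antennas. User $u$ holds $x_u\in[-1,1]$, and the PS wants
$$\bar x=\frac1{MC}\sum_u x_u .$$
At symbol $t\in[n]$, IS $c$ receives
$$\mathbf y_{c,t}=\sum_u \mathbf h_{u,c,t}s_{u,t}+\mathbf z_{c,t},\qquad \mathbf h_{u,c,t}\sim\mathcal{CN}(0,w_u\beta_{u,c}I_K).$$
Here $|s_{u,t}|^2\le P$ with $P>0$, and $\mathbf z_{c,t}\sim\mathcal{CN}(0,\sigma_z^2I_K)$ with $\sigma_z\ge0$. All fading and noise vectors are independent. The nominal gains $\beta_{u,c}\ge0$ are known and are positive for $u\in\mathcal U_c$. The factors $w_u$ are fixed and unknown to every node.

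**Assumption 1.** For a known $\Delta\in(0,1/2]$,
$$|w_u-1|\le\tfrac12\quad\text{for all }u,\qquad \frac1M\sum_{u\in\mathcal U_c}(w_u-1)^4\le\Delta^4\quad\text{for all }c.$$

**Assumption 2.** Together with $\mathbf y_{c,t}$, IS $c$ obtains $\bar{\mathbf h}_{c,t}=\sum_{u\in\mathcal U_c}\mathbf h_{u,c,t}$ exactly and at no cost. No other CSI is supplied.

Assumption 2 is the perfect sum-channel CSI model of [2]. Reference [1] assumes perfect receiver CSI, although its combiner uses only this sum and a normalizing constant. Our converse does not apply if all individual channels are supplied for free. Remark 2 covers their acquisition through pilots.

In a *scheme*, $s_{u,t}$ is any measurable function of $x_u$, shared and private randomness, and all earlier observations of all ISs. The IS–PS links are error-free, and the PS forms $\hat x$ from all observations. Define
$$\mathcal E_K=\inf_{\text{schemes}}\ \sup_{x,w}\ \mathbb E(\hat x-\bar x)^2,\qquad \mathcal E_\infty=\lim_{K\to\infty}\mathcal E_K,$$
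where $w$ ranges over Assumption 1. The limit exists because antennas can be ignored.

## III. Hierarchical Aggregation with Uncertain Path Losses

### A. Uncoded Communication

Given the transmitted symbols, the W-HFL combiner satisfies
$$\mathbb E\Big[\tfrac1K\bar{\mathbf h}_{c,t}^H\mathbf y_{c,t}\Big]=\sum_{u\in\mathcal U_c}w_u\beta_{u,c}s_{u,t},\tag{1}$$
and its variance is $O(1/K)$ for a fixed network.

Take equal nominal gains, even $M$, and $s_{u,t}\propto x_u$. Give half of each cluster $(w_u,x_u)=(1+\Delta,1)$ and the other half $(1-\Delta,-1)$. With the normalization that is unbiased for equal gains, the output has mean $\Delta$, whereas $\bar x=0$. Repetitions and antennas therefore leave an error of at least $\Delta^2$. This bias is not accounted for in [1, Lemma 3], which treats the aggregation error as zero-mean.

### B. Coded Communication

*1) Probes.* In a *probe*, each user of a cluster chooses $a_u\ge0$, and the IS measures $W=\sum_{u\in\mathcal U_c}a_uw_u$ using one symbol. Probes have *accuracy* $\kappa$ if, given the coefficients, the following properties hold:

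- The IS obtains unbiased estimates $\hat W$ of $W$ and $\hat E$ of $e^{2\pi\mathrm iW}$.
- Both variances are $\lesssim(1+W^2)/\kappa$ whenever $W\le\sqrt\kappa/6$.
- If only one user is scheduled and its coefficient is a bit, the IS learns that bit.
- The outputs are independent across symbols and clusters.

Appendix B implements probes over the channel.

*2) Cluster Aggregation.* Let
$$g_0=\min\{1/(40\Delta^2),\ \sqrt\kappa/10\}.$$
First suppose that the users hold bits $z_u$ with cluster average $p$, and fix an integer $r\ge1$. If $g_0<1$, set $g=1$ and $J=0$, and average the bits of $r$ independently sampled users.

Otherwise, let $g=2^J$ be the largest power of two not exceeding $g_0$. For a uniformly random user $u$, define
$$V=w_uz_u,\qquad \xi=V-z_u,\qquad \phi=\mathbb Ee^{2\pi\mathrm iV}=\mathbb Ee^{2\pi\mathrm i\xi}.$$
Then
$$p=\mathbb EV-\mathbb E\Big[\xi-\frac{\sin2\pi\xi}{2\pi}\Big]-\frac{\operatorname{Im}\phi}{2\pi}.\tag{2}$$
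The integer data disappear from $e^{2\pi\mathrm iW}$, leaving only the gain errors. One symbol can therefore sample the errors of about $\Delta^{-2}$ users before their fluctuations randomize the phase.

The IS estimates the terms of (2) as follows, using fresh randomness for every probe.

1. Estimate $\mathbb EV$ by averaging $\hat W$ over $r$ probes with $a_u=z_u/M$.
2. Estimate the second expectation by averaging $\hat W-z_u-\operatorname{Im}\hat E/(2\pi)$ over $r$ probes of a single random user with $a_u=z_u$.
3. A *probe of size $2^j$* draws $2^j$ users with replacement and sets $a_u$ to $z_u$ times the multiplicity of $u$. For each $j=0,\dots,J$, average $\hat E$ within each of five batches of $r_j=\lceil r2^{(j-J)/4}\rceil$ such probes. Take the medians of the real and imaginary parts. Let $\hat Z_j$ be a nearest point to the result in the annulus $\{1/2\le|z|\le1\}$. With principal logarithms, set
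$$\tilde\lambda=\operatorname{Log}\hat Z_0+\sum_{j=1}^J2^{-j}\operatorname{Log}\big(\hat Z_j/\hat Z_{j-1}^2\big).\tag{3}$$
4. Let $\bar Z$ be the average of $\hat E$ over $r$ further probes of size $g$. Estimate $\phi$ by
$$\hat\phi=e^{\tilde\lambda}\Big(1+\frac{\bar Ze^{-g\tilde\lambda}-1}{g}\Big).\tag{4}$$

Substitution in (2) gives $\hat p$.

For real data, write $(x_u+1)/2=\sum_{k\ge1}2^{-k}z_u^{(k)}$. Apply the procedure to each digit $k\le k_0=\lceil\log_2(gn)\rceil$ with $r=\lceil\gamma_0n2^{-k/2}\rceil$, where $\gamma_0$ is a small universal constant. The cluster estimate is
$$\hat x_c=-1+2\sum_{k\le k_0}2^{-k}\hat p^{(k)}.$$

*3) Global Aggregation.* All clusters operate simultaneously. The PS averages the $\hat x_c$ and clips the result to $[-1,1]$.

## IV. Error Analysis

Assumptions 1 and 2 hold throughout, and $\gamma$ is a sufficiently large universal constant.

**Theorem 1.** Let $\Delta_n^2=\min\{\Delta^2,1/\ln(2n)\}$. If $n\ge C$ and $M\ge\gamma n/\Delta_n^2$, then for all $K$, $P$, $\sigma_z$, and nominal gains,
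$$\mathcal E_K\gtrsim\frac{\Delta_n^4}{Cn}.$$

*Proof:* See Appendix A. ∎

**Theorem 2.** Let $n\ge\max\{C,\gamma\ln^2(1/\Delta)\}$. For every $M$, schemes without feedback achieve the following bounds.

(a) For all $P$, $\sigma_z$, and nominal gains, $\mathcal E_\infty\lesssim\Delta^4/(Cn)$.

(b) If $\sigma_z=0$ and $\beta_{u,c}=0$ for $u\notin\mathcal U_c$, then $\mathcal E_K\lesssim(\Delta^4+1/K)/(Cn)$ for every $K$.

*Proof:* See Appendix B. ∎

**Corollary 1.** If
$$\max\{C,\gamma\ln^2(1/\Delta)\}\le n\le\tfrac12e^{1/\Delta^2},\qquad M\ge\gamma n/\Delta^2,\tag{5}$$
then
$$\mathcal E_\infty\asymp\frac{\Delta^4}{Cn}.$$
For isolated noiseless clusters, $\mathcal E_K$ has this order for every $K\ge\Delta^{-4}$.

Call a scheme *uncoded* if $s_{u,t}$ is affine in $x_u$, with coefficients that depend only on the randomness and the earlier observations. In the *hardened model*, each IS observes exactly the right-hand side of (1) and the normalizer $\sum_{u\in\mathcal U_c}w_u\beta_{u,c}$, and nothing else. The scheme of Theorem 2(a) also works in this model.

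**Theorem 3.** Under (5), the minimax error $\mathcal E^{\rm unc}$ of uncoded schemes in the hardened model satisfies
$$\frac{\Delta^2}{Cn\ln(n/\Delta)}\lesssim\mathcal E^{\rm unc}\lesssim\frac{\Delta^2}{Cn}.$$

*Proof:* See Appendix C. ∎

**Remark 1.** For the losses $F_u(\theta)=\frac12(\theta-x_u)^2$, the excess global loss is $\frac12(\theta-\bar x)^2$. Theorem 1 therefore bounds every training algorithm in this model, with $n$ counting all uplink symbols used during training. In particular, it covers every choice of user, cluster, and global iterations. Some lower bound on $M$ is necessary, since for $M\le n$ each user can have its own symbol.

**Remark 2.** Suppose that the fading is constant over blocks of $\ell$ symbols, with feedback between blocks. The symbols may include arbitrary pilots. Theorem 1 then holds with $n\ell$ in place of $n$. Indeed, the covariance matrix in its proof has $(\ell+1)^2\le4\ell^2$ real parameters per block and IS.

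## V. Conclusions

With sum-channel CSI and many antennas, path-loss uncertainty gives the W-HFL combiner a worst-case error of at least $\Delta^2$. In the regime (5), uncoded modifications reduce this to $\Delta^2/(Cn)$, which is optimal for them in the hardened model up to a logarithm. Coding reduces it to $\Delta^4/(Cn)$, and no scheme improves this order.

The matching bounds concern one scalar per user, and we have not optimized their constants. We do not prove a converse for the $1/K$ term in Theorem 2(b). For $n>e^{1/\Delta^2}/2$, a gap of at most order $\ln^2n$ remains.

## Appendix A: Proof of Theorem 1

We first study a query problem. Let $x$ be uniform on $\{\pm1\}^U$, and let $w\sim\mathcal N(\mathbf 1,\sigma^2I_U)$ be independent of $x$. A strategy makes $m$ queries and receives
$$Y_t=\sum_{u=1}^Uw_ua_{t,u}(x_u),\qquad t\in[m].\tag{6}$$
The real numbers $a_{t,u}(\pm1)$ are arbitrary measurable functions of $Y_1,\dots,Y_{t-1}$. Let $X=\sum_ux_u$ and $\gamma_1=3\cdot10^5$.

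**Lemma 1.** If $\sigma\le1$, $\sigma^2\ln U\le1/40$, and $U\ge\gamma_1m/\sigma^2$, then every strategy and estimator satisfy $\mathbb E(\hat X-X)^2\ge m/4$.

Its proof uses two matrix lemmas.

**Lemma 2.** Let $v_1,\dots,v_U\in\mathbb R^m$ and $S=\sum_uv_uv_u^T$. There are integers $0\le k_u\le18U$, at most $4m$ of them nonzero, such that
$$S/2\preceq\sum_uk_uv_uv_u^T\preceq10S.$$

*Proof:* Restrict to the range of $S$ and normalize so that $S=I$. Discard the vectors with $\|v_u\|^2<1/(2U)$. The remaining sum $S'$ satisfies $I/2\preceq S'\preceq I$.

The theorem of Batson, Spielman, and Srivastava [15], with $d=4$, gives weights $s_u\ge0$ on the remaining vectors, at most $4m$ of them nonzero, such that $S'\preceq\sum_us_uv_uv_u^T\preceq9S'$. Hence $s_u\le9/\|v_u\|^2\le18U$. Rounding the weights up adds at most $I$. ∎

**Lemma 3.** If $v_1,\dots,v_L\in\mathbb R^m$, $L\ge2m$, and $\sum_uv_uv_u^T\preceq I$, then some $m$ of these vectors satisfy $\sum v_uv_u^T\preceq(8m/L)I$.

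*Proof:* We use the upper barrier of [15]. Let $\delta=4/L$. After $j$ selections, with sum $H$, we maintain
$$H\prec(m+j)\delta I,\qquad \operatorname{tr}\big((m+j)\delta I-H\big)^{-1}\le1/\delta.$$
This holds for $j=0$. For $j<m$, put $B=((m+j+1)\delta I-H)^{-1}$. The resolvent identity gives $\operatorname{tr}B+\delta\operatorname{tr}B^2\le1/\delta$. The sum of
$$\frac{v^TB^2v}{\delta\operatorname{tr}B^2}+v^TBv$$
over the unused vectors is at most $2/\delta=L/2$. At least $L/2$ vectors are unused, so this expression is at most $1$ for one of them. For that vector, $v^TBv<1$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}B+\frac{v^TB^2v}{1-v^TBv}\le\operatorname{tr}B+\delta\operatorname{tr}B^2\le1/\delta.$$
Thus both invariants persist, and $j=m$ gives the claim. ∎

*Proof of Lemma 1:*

**Step 1: Regularization.** We may clip $\hat X$ to $[-U,U]$. By the theorems of Lusin and Tietze, the query maps and the estimator can be replaced by continuous maps that give the same transcript and estimate with probability arbitrarily close to one.

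Now add $\eta\zeta_t$ to each answer, where the $\zeta_t$ are independent standard Gaussians. For continuous maps, bounded convergence shows that the risk tends to the noiseless risk as $\eta\downarrow0$. It therefore suffices to prove the bound for every $\eta>0$.

Let $a_u(\pm1)\in\mathbb R^m$ collect the coefficients along the transcript $Y$. Let $A$ have columns $a_u(x_u)$, and put $S=AA^T$. Given $(x,w)$, the density of $Y$ is the product of its successive Gaussian conditional densities. Integrating over $w$ gives
$$p(Y\mid x)=\mathcal N(Y;A\mathbf 1,\sigma^2S+\eta^2I),\tag{7}$$
where $\mathcal N(\,\cdot\,;\mu,\Sigma)$ is the Gaussian density formula and $A$ is evaluated at $Y$.

**Step 2: The transcript carries little information.** A *description* $D$ assigns integers $k_{u,\iota}\in[0,18U]$ to the pairs $(u,\iota)\in[U]\times\{\pm1\}$, with at most $4m$ nonzero values. The set $\mathcal D$ of descriptions satisfies
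$$\ln|\mathcal D|\le4m\ln(1+36U^2)\le12m\ln U.$$
Define
$$S_D=\sum_{u,\iota}k_{u,\iota}a_u(\iota)a_u(\iota)^T,\qquad Q_D=2US_D+\eta^2I,\qquad q_D(Y)=\mathcal N(Y;0,Q_D).$$
Although $Q_D$ depends on $Y$, the function $q_D$ is a probability density for each fixed $D$. As in (7), it is the transcript density when every pair $(u,\iota)$ contributes with an independent $\mathcal N(0,2Uk_{u,\iota})$ gain.

By Lemma 2, we can choose $D=D(x,Y)$ with $S/2\preceq S_D\preceq10S$. Since $20/\sigma^2\le U$,
$$US+\eta^2I\preceq Q_D\preceq U^2(\sigma^2S+\eta^2I).$$
The first inequality and $Y=Aw+\eta\zeta$ imply $Y^TQ_D^{-1}Y\le\|w\|^2/U+\|\zeta\|^2$. The second bounds the ratio of determinants. Using $q_D(Y)/|\mathcal D|$ as a reference law for $(Y,D)$, we obtain
$$
\begin{aligned}
I(x;Y)&\le\ln|\mathcal D|+\mathbb E\ln\frac{p(Y\mid x)}{q_D(Y)}\\
&\le13m\ln U+\tfrac12(1+\sigma^2+m)\le14m\ln U.
\end{aligned}\tag{8}
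$$

**Step 3: The transmitted columns dominate most alternative columns.** Let $R$ be a uniformly random subset of $[U]$, independent of everything else, and put
$$S_R=\sum_{u\notin R}a_u(x_u)a_u(x_u)^T.$$
Choose a description $D'$ with $S_R/2\preceq S_{D'}\preceq10S_R$. The states $\omega_u=(x_u,\mathbf 1\{u\in R\})$ are independent and uniform on four values. By (8),
$$\sum_uI(\omega_u;Y,D')\le I(\omega;Y,D')\le I(x;Y)+\ln|\mathcal D|\le26m\ln U.$$
Let $G$ contain the indices whose four states all have conditional probability at least $1/8$ given $(Y,D')$. By Pinsker's inequality, each index outside $G$ has posterior divergence at least $1/32$ from the uniform law. Hence
$$\mathbb E|G^c|\le832\,m\ln U\le U/40,$$
and $|G|\ge0.9U$ with probability at least $3/4$.

Take the conditional expectation of $S_R\preceq2S_{D'}$ given $(Y,D')$. The vectors $a_u(\pm1)$ and the matrix $S_{D'}$ are fixed under this conditioning. Therefore
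$$\sum_{u\in G}\sum_{\iota=\pm1}a_u(\iota)a_u(\iota)^T\preceq16S_{D'}\preceq160S_R.\tag{9}$$

**Step 4: Selection of $m$ hidden signs.** Define
$$b_u=\tfrac12w_u\big(a_u(1)-a_u(-1)\big),\qquad \Sigma=\sigma^2S_R+\eta^2I.$$
Gaussian tails give
$$\mathbb P\big(\max_u|w_u-1|>\tfrac12\big)\le2Ue^{-1/(8\sigma^2)}\le2U^{-4}.\tag{10}$$
Also, $\mathbb P(|R|<0.35U)\le e^{-0.045U}$. Thus, with probability at least $1/2$, we have $|G\cap R|\ge U/4$ and $|w_u|\le3/2$ for all $u$. In that case, (9) yields
$$\sum_{u\in G\cap R}b_ub_u^T\preceq180S_R\preceq(180/\sigma^2)\Sigma.$$
After whitening, Lemma 3 gives a set $R'\subset R$ of size $m$ whose sum is at most $5760m\Sigma/(\sigma^2U)$. In particular,
$$\sum_{u\in R'}b_ub_u^T\preceq\Sigma/36.\tag{11}$$

Let $\mathcal A$ be the event that some $R'\subset R$ of size $m$ satisfies (11). We have shown that $\mathbb P(\mathcal A)\ge1/2$. This event is determined by
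$$\mathcal F=(Y,R,x_{R^c},w_R).$$
On $\mathcal A$, take the lexicographically first such set $R'$, which is also determined by $\mathcal F$. The descriptions and $G$ served only to bound $\mathbb P(\mathcal A)$, and we do not condition on them below.

**Step 5: Decoupling the posterior.** As in (7), the density of $Y$ given $(x,R,w_R)$ is $\mathcal N(Y;\mu,\Sigma)$, where
$$\mu=\mu_0+\sum_{u\in R}x_ub_u.$$
Here $\mu_0$, $\Sigma$, and $(b_u)_{u\in R}$ are determined by $\mathcal F$. Put $e=\Sigma^{-1/2}(Y-\mu)$. Given $(x,R,w_R)$, each answer is conditionally Gaussian given the earlier answers, and $\|e\|^2$ is the sum of the $m$ squared standardized innovations. Hence $\mathbb E\|e\|^2=m$.

Reveal $\mathcal F$ to the estimator. On $\mathcal A$, also reveal $x_{R\setminus R'}$, and write $s=x_{R'}$ and $V=\Sigma^{-1/2}[b_u]_{u\in R'}$. The vector $\tilde Y=Vs+e$ is then known, and the posterior of $s$ is proportional to $\exp(-\|\tilde Y-Vs\|^2/2)$.

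By (11), the matrix $V'=(I/36-V^TV)^{1/2}$ is well defined. Reveal also $Y'=V's+e'$, where $e'$ is an independent standard Gaussian vector. The quadratic terms in the log-posterior now sum to $-\|s\|^2/72$, which is constant on $\{\pm1\}^m$. The posterior is therefore a product measure proportional to $\exp(f^Ts)$, where
$$f=V^T\tilde Y+V'Y'=s/36+V^Te+V'e'.$$
Consequently $\|f\|^2\le(m+\|e\|^2+\|e'\|^2)/12$. On $\mathcal A$, the posterior variance of $X$ is
$$\sum_{u\in R'}(1-\tanh^2f_u)\ge m-\|f\|^2.$$
Revealing information cannot increase the minimum mean squared error. Hence
$$\mathbb E(\hat X-X)^2\ge m\,\mathbb P(\mathcal A)-3m/12\ge m/4.\qquad∎$$

*Proof of Theorem 1:* Set
$$\sigma^2=\gamma_2\Delta_n^2,\qquad k=\lceil4\gamma_1n/\sigma^2\rceil,\qquad U=Ck,\qquad m=4Cn.$$
Since $C\le n\le k$, we have $U\le k^2$. For a sufficiently small universal $\gamma_2\le1/9$, the hypotheses of Lemma 1 hold. For sufficiently large $\gamma$, we also have $M\ge k$.

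Form $k$ disjoint groups of $q=\lfloor M/k\rfloor\ge M/(2k)$ users in each cluster. All users in a group receive the same pair $(x_u,w_u)$, drawn as in Lemma 1. Any remaining users receive $(0,1)$. Then $\bar x=qX/(MC)$.

Given the past and the transmitted symbols, the $K$ antenna pairs in $(\bar{\mathbf h}_{c,t},\mathbf y_{c,t})$ are independent centered circular Gaussian vectors. They are also independent across ISs. Their covariance matrix is
$$\begin{pmatrix}\sum_{u\in\mathcal U_c}w_u\beta_{u,c}&\sum_{u\in\mathcal U_c}w_u\beta_{u,c}s_{u,t}^*\\[2pt]\sum_{u\in\mathcal U_c}w_u\beta_{u,c}s_{u,t}&\sigma_z^2+\sum_uw_u\beta_{u,c}|s_{u,t}|^2\end{pmatrix}.$$
Up to known constants, its four real parameters are queries of the form (6). A strategy can thus simulate the entire scheme with $m$ queries, generating the users' randomness and the Gaussian observations itself. If a covariance matrix is invalid, it proceeds arbitrarily. Lemma 1 applies for each value of this auxiliary randomness.

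It remains to bound the probability $\epsilon$ that Assumption 1 fails. For a standard Gaussian vector in $\mathbb R^k$, the $\ell_4$ norm is $1$-Lipschitz and has mean at most $(3k)^{1/4}$. By Gaussian concentration, it exceeds $3k^{1/4}$ with probability at most $e^{-\sqrt k/2}$. Since $3\sigma\le\Delta$, this and (10) give
$$\epsilon\le2U^{-4}+Ce^{-\sqrt k/2}.$$
As $k\ge10^6$ and $C\le k$, it follows that $4U^2\epsilon\le m/8$.

Let the scheme have worst-case error $\mathcal R$, and let $\hat X$ be $MC\hat x/q$ clipped to $[-U,U]$. Since $MC/q\le2U$,
$$m/4\le\mathbb E(\hat X-X)^2\le4U^2\mathcal R+4U^2\epsilon.$$
Therefore $\mathcal R\ge m/(32U^2)=n/(8Ck^2)\gtrsim\Delta_n^4/(Cn)$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 4.** With probes of accuracy $\kappa$, the bit procedure uses $\lesssim r+J+1$ symbols and satisfies
$$\mathbb E(\hat p-p)^2\lesssim\frac1{g^2r},\qquad|\mathbb E\hat p-p|\lesssim\frac1{gr}.$$

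*Proof:* The symbol count follows by summing a geometric series. The case $g_0<1$ is ordinary sampling, so assume $g_0\ge1$. Every probe then has $W\le3g/2\le\sqrt\kappa/6$.

Steps 1 and 2 are unbiased. Since $|\xi-\sin(2\pi\xi)/(2\pi)|\le\pi\xi^2$ and $\mathbb E\xi^4\le\Delta^4$, their variances are $\lesssim(\Delta^4+1/\kappa)/r\lesssim1/(g^2r)$.

Next,
$$\operatorname{Re}\phi\ge1-2\pi^2\Delta^2\ge1-1/(2g).$$
Thus $\lambda=\operatorname{Log}\phi$ has $|\operatorname{Im}\lambda|<\pi/2$, and $Z_j=\phi^{2^j}$ lies in the annulus for all $j\le J$. For a probe of size $2^j$, the estimate $\hat E$ has mean $Z_j$ and variance
$$\lesssim2^j\Delta^2+4^j/\kappa\lesssim2^{j-J}.$$

Say that stage $j$ fails if $|\hat Z_j-Z_j|>1/8$. Projection onto the annulus at most doubles the error. Failure therefore requires three of the five batch means to err by more than $1/32$ in one coordinate. By Chebyshev's inequality,
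$$\mathbb P(\text{stage }j\text{ fails})\lesssim(2^{j-J}/r_j)^3\le2^{9(j-J)/4}/r^3.$$
The squared error of a median is at most the sum of the squared batch errors, so also $\mathbb E|\hat Z_J-Z_J|^2\lesssim1/r$.

At a successful stage, $e_j=\operatorname{Log}(\hat Z_j/Z_j)$ satisfies $|e_j|<1/3$ and $|e_j|\lesssim|\hat Z_j-Z_j|$. If stages $0,\dots,j$ succeed, the corresponding partial sum in (3) telescopes to $\lambda+2^{-j}e_j$. Every logarithm in (3) has modulus at most $5$. Hence a first failure at stage $j$ gives $|\tilde\lambda-\lambda|\lesssim2^{-j}$. With $\delta=\lambda-\tilde\lambda$, we obtain
$$\mathbb E|\delta|^2\lesssim\frac{4^{-J}}r+\sum_{j=0}^J\frac{4^{-j}2^{9(j-J)/4}}{r^3}\lesssim\frac1{g^2r}.\tag{12}$$

The real parts in (3) always telescope, so $\operatorname{Re}(g\tilde\lambda)=\ln|\hat Z_J|\in[-\ln2,0]$. In particular, $|\operatorname{Re}(g\delta)|\le\ln2$. Given $\tilde\lambda$, the estimate (4) therefore has variance $\lesssim1/(g^2r)$, and its bias has modulus
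$$\Big|e^{\tilde\lambda}\Big(\frac{e^{g\delta}-1}g-(e^\delta-1)\Big)\Big|\lesssim\min\{|\delta|,\ g|\delta|^2\}.$$
Combining this with (12) and (2) proves both claims. ∎

*Proof of Theorem 2:* The total number of symbols is $\lesssim\gamma_0n+k_0(J+2)$. We have $J+2\lesssim\ln(1/\Delta)$ and $k_0\le J+\log_2n+1$. The total is thus at most $n$ when $\gamma_0$ is small and $\gamma$ is large.

Truncating the binary expansion costs at most $2/(gn)$. Summing Lemma 4 over the digits and using Minkowski's inequality, each $\hat x_c$ has root mean squared error $\lesssim1/(g\sqrt n)$ and bias $\lesssim1/(gn)$. The clusters are independent and $n\ge C$, so
$$\mathbb E(\hat x-\bar x)^2\lesssim\frac1{g^2Cn}+\frac1{g^2n^2}\lesssim\frac{\Delta^4+1/\kappa}{Cn}.\tag{13}$$

It remains to implement the probes. Since $a_u\le g$, a sufficiently small fixed $\rho>0$ meets the power constraint in both constructions below.

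(a) Take $\kappa=100\Delta^{-4}$ and $\eta=\kappa^{-1/2}$. User $u\in\mathcal U_c$ sends $\rho a_u/\beta_{u,c}$. The IS draws an independent $\nu$ uniformly from $[-\eta,\eta]$ and forms
$$\hat W=\frac{\operatorname{Re}(\bar{\mathbf h}_{c,t}^H\mathbf y_{c,t})}{\rho K}+\nu,\qquad\hat E=\frac{2\pi\eta}{\sin2\pi\eta}\,e^{2\pi\mathrm i\hat W}.$$
By (1), the first term of $\hat W$ converges to $W$ in mean square as $K\to\infty$, uniformly in $(x,w)$ and the coefficients. A shift by $d$ changes the law of $\nu$ by at most $|d|/(2\eta)$ in total variation. The joint law of all outputs therefore converges uniformly in total variation to that obtained from $\hat W=W+\nu$.

These limiting probes are unbiased, have variances $\lesssim\eta^2$, and reveal a single user's bit through $\mathbf 1\{\hat W>1/4\}$. They thus have accuracy $\kappa$. Since the loss is bounded, (13) proves (a).

(b) User $u\in\mathcal U_c$ sends $\sqrt{\rho a_u/\beta_{u,c}}$. Then $T=\|\mathbf y_{c,t}\|^2/\rho$ is gamma distributed with shape $K$ and scale $W$. A single user's bit equals $\mathbf 1\{T>0\}$ almost surely. The estimate $\hat W=T/K$ is unbiased and has variance $W^2/K$.

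Write $(K)_j=K(K+1)\cdots(K+j-1)$. Following the standard construction of unbiased estimators for this family [17], set
$$\hat E=\sum_{j\ge0}\frac{(2\pi\mathrm iT)^j}{j!\,(K)_j}.$$
Since $\mathbb ET^j=W^j(K)_j$, its mean is $e^{2\pi\mathrm iW}$. The Chu–Vandermonde identity states that
$$\frac{(K)_{j+l}}{(K)_j(K)_l}=\sum_{d=0}^{\min(j,l)}\frac{j!\,l!}{(j-d)!\,(l-d)!\,d!\,(K)_d}.$$
Substituting it into the absolutely convergent series for the second moment gives
$$\mathbb E|\hat E|^2=\sum_{d\ge0}\frac{(2\pi W)^{2d}}{d!\,(K)_d}\le e^{4\pi^2W^2/K}.$$
Thus $\operatorname{Var}\hat E\lesssim W^2/K$ for $W\le\sqrt K/6$. The probes have accuracy $\kappa=K$, and (13) proves (b). ∎

## Appendix C: Proof of Theorem 3

For the upper bound, one symbol gives the cluster average of $w_ux_u$. Each further pair of symbols gives $w_u$ and $w_ux_u$ for a random user. Subtracting the sample mean of $(w_u-1)x_u$ gives an unbiased cluster estimate with variance $\lesssim\Delta^2/n$. Averaging the independent cluster estimates proves the bound.

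For the lower bound, group the users as in the proof of Theorem 1, now with $k=10n$ and $U=Ck$. Draw independent vectors
$$w\sim\mathcal N(\mathbf 1,\sigma^2I_U),\qquad v\sim\mathcal N(0,\tau^2I_U),$$
where $\sigma^2=\gamma_3\Delta^2$, $\tau^2=\gamma_3/\ln(n/\Delta)$, and $\gamma_3$ is a small universal constant. Let $f_u$ be the reciprocal of $w_u$ after clipping $w_u$ to $[1/2,3/2]$. Set $x_u=v_uf_u$ and $X=\sum_ux_u$.

Call the draw *valid* if Assumption 1 holds and $\max_u|v_u|\le1/2$. For a valid draw, $|x_u|\le1$ and $w_ux_u=v_u$. The observations of one IS at one symbol are then determined by two real linear functionals of $v$ and three of $w$.

Consider the strategy that makes these linear queries for every draw. Given its transcript, $v$ and $w$ are independent Gaussian vectors with covariances $\tau^2\Pi_v$ and $\sigma^2\Pi_w$. Here $\Pi_v$ and $\Pi_w$ are orthogonal projections determined by the transcript. Their coranks sum to at most $5Cn=U/2$, so $\operatorname{tr}(\Pi_v\Pi_w)\ge U/2$.

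If $w$ is revealed after the last query, the posterior variance of $X$ is $\tau^2\|\Pi_vf\|^2$. We have $|f_u-(2-w_u)|\le2(w_u-1)^2$ for all real $w_u$. Hence
$$\mathbb E\|\Pi_vf\|^2\ge\tfrac12\mathbb E\|\Pi_v(2\cdot\mathbf 1-w)\|^2-12\sigma^4U\ge\frac{\sigma^2U}4-12\sigma^4U\ge\frac{\sigma^2U}8.$$
Every estimator therefore has $\mathbb E(\hat X-X)^2\ge\tau^2\sigma^2U/8$.

By the Gaussian bounds used in Appendix A, the probability of an invalid draw is at most
$$2Ue^{-1/(8\sigma^2)}+2Ue^{-1/(8\tau^2)}+Ce^{-\sqrt k/2}\lesssim(\Delta/n)^{20}.$$
The last step uses (5), with $\gamma_3$ small and then $\gamma$ large. For $|\hat X|\le U$, the Cauchy–Schwarz inequality shows that invalid draws contribute $\lesssim U^2(\Delta/n)^{10}$ to the risk. Since $U\le10n^2$, this contribution is at most $\tau^2\sigma^2U/16$ for large $\gamma$. Rescaling as in the proof of Theorem 1 gives
$$\mathcal E^{\rm unc}\ge\frac{\tau^2\sigma^2}{64U}\gtrsim\frac{\Delta^2}{Cn\ln(n/\Delta)}.\qquad∎$$

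## References

[1] O. Aygün, M. Kazemi, D. Gündüz, and T. M. Duman, "Over-the-air federated edge learning with hierarchical clustering," arXiv:2207.09232, 2022.

[2] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 20, no. 8, 2021.

[3] M. Goldenbaum and S. Stańczak, "On the channel estimation effort for analog computation over wireless multiple-access channels," *IEEE Wireless Commun. Lett.*, vol. 3, no. 3, 2014.

[4] E. Becirovic, Z. Chen, and E. G. Larsson, "Optimal MIMO combining for blind federated edge learning with gradient sparsification," arXiv:2203.12957, 2022.

[5] M. Frey, I. Bjelaković, and S. Stańczak, "Over-the-air computation in correlated channels," arXiv:2007.02648, 2020.

[6] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," arXiv:2605.07263, 2026.

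[7] S. M. Azimi-Abarghouyi and V. Fodor, "Scalable hierarchical over-the-air federated learning," arXiv:2211.16162, 2022.

[8] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[9] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[10] A. Şahin and R. Yang, "A survey on over-the-air computation," arXiv:2210.11350, 2022.

[11] I. Guttman and U. Menzefricke, "Counting by weighing: An approach using renewal theory," *J. Amer. Statist. Assoc.*, vol. 81, 1986.

[12] D. G. Kendall, "Hunting quanta," *Phil. Trans. R. Soc. London A*, vol. 276, 1974.

[13] S. Kimmel, G. H. Low, and T. J. Yoder, "Robust calibration of a universal single-qubit gate set via robust phase estimation," *Phys. Rev. A*, vol. 92, 2015.

[14] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, no. 5, 2012.

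[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[16] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, no. 8, 2019.

[17] C. N. Morris, "Natural exponential families with quadratic variance functions: Statistical theory," *Ann. Statist.*, vol. 11, no. 2, 1983.
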